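# Exact Gaussian Bounds For Dirichlet Posterior Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the posterior distribution of the mean of a bounded random variable under a Dirichlet prior. When the variable takes two values, the posterior is a Beta distribution, and the inequality of Alfers–Dinges and Zubkov–Serov compares its tail to a Gaussian tail with no error term. For more values, the best known comparison loses a factor $1\pm\varepsilon$ and needs weight of order $\varepsilon^{-2}$ at both ends of the range. We prove that the exact comparison holds for every number of values, all Dirichlet parameters and every threshold. Half a pseudo-observation is enough, and no smaller amount works, even up to a constant factor.

The inequality has several consequences. The tail of a positive semidefinite Gaussian quadratic form lies between two explicit Gaussian tails that differ by the deletion of one eigenvalue. Dirichlet quantiles satisfy elementary bounds with the exact leading constant, and these give an empirical Bernstein inequality whose leading factor is the Gaussian quantile. Finally, Bayes-UCB at level $1-1/t$ is asymptotically optimal for bounded rewards.

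## 1 Introduction

Weighted sums of Dirichlet variables appear whenever a Bayesian method estimates an expectation. They are the output of the Bayesian bootstrap [17], the samples of non-parametric Thompson sampling [16], and the one-step value estimates of Bayesian reinforcement learning [18]. Exploration algorithms need their tails bounded from both sides. A lower bound shows that the algorithm is optimistic, and an upper bound limits the cost of that optimism.

**Problem Formulation** Let $e_x$ be the unit mass at $x$. Let $\alpha=\sum_j\alpha_je_{x_j}$ be a non-zero measure with finitely many atoms $x_j\in[0,1]$ and real weights $\alpha_j>0$. We write $n$ for its total mass, and $\bar x,\sigma^2$ for the mean and variance of $\alpha/n$. Throughout, $G_a$ is a Gamma variable of shape $a$ and scale 1. The Gamma variables in the different terms of a sum are independent.

**Definition 1 (Dirichlet mean and signed root).** The Dirichlet mean with parameter $\alpha$ is
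$$M_\alpha=\frac{\sum_jx_jG_{\alpha_j}}{\sum_jG_{\alpha_j}}.$$
For $\mu\in(0,1)$, let
$$L_\alpha(\mu)=\max_{-\frac1\mu\le\lambda\le\frac1{1-\mu}}\ \sum_j\alpha_j\ln\big(1-\lambda(x_j-\mu)\big),\qquad R_\alpha(\mu)=\operatorname{sgn}(\mu-\bar x)\sqrt{2L_\alpha(\mu)}.$$

The quantity $L_\alpha(\mu)/n$ is the smallest KL-divergence from $\alpha/n$ to a law on $[0,1]$ with mean $\mu$ [9].

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. When $\alpha$ is supported on $\{0,1\}$, it is known [1, 22] that
$$\mathbb P(M_{\alpha+e_0}\ge\mu)\le\bar\Phi(R_\alpha(\mu))\le\mathbb P(M_{\alpha+e_1}\ge\mu).\tag{1}$$
We ask whether (1) holds for every $\alpha$, and how much mass has to be added at the endpoints.

**Related Work** Our starting point is the work of Tossou, Dimitrakakis and Basu [19]. They use two priors, one for lower quantiles and one for upper quantiles, each concentrated on its own end of $[0,1]$. They then use the binomial form of (1), with rational bounds on the KL-divergence, to put posterior quantiles in Bernstein form. This needs two-valued data, so they replace each reward by a Bernoulli draw, which loses the benefit of a small variance. We keep their two one-sided priors and their route to the quantiles, and prove the inequality that this route needs for general data.

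The closest result is due to Belomestny, Ménard, Naumov, Tiapkin and Valko [2, Theorem 1 and Corollary 1]. They prove (1) up to factors $1\pm\varepsilon$, provided that $\alpha$ has mass at least $c_0\varepsilon^{-2}$ at both 0 and 1. This improved a bound in [18], which needed an artificial value outside the range carrying logarithmically many pseudo-observations. Their result leaves open whether the factors and the mass condition can be removed.

Perrault [15] gives exponential upper bounds with perturbed parameters. These are of a different form, and we do not claim to dominate them at every threshold. Harremoës [7] proves a one-sided Gaussian comparison for a single Gamma variable. Zhang and Zhou [21] give lower tail bounds for weighted chi-square sums that are sharp up to constants in the exponent.

On the frequentist side, Vlassis and Thomas [20] proved Gaffke's conjecture that the Dirichlet quantile with one pseudo-observation is a valid confidence bound. Ming et al. [14] showed that the resulting interval is asymptotically efficient.

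For bandits, the lower bound of Burnetas and Katehakis [3] is attained for bounded rewards by several algorithms, including those of [9, 16]. The optimality proofs for Bayes-UCB in [10, 11] cover one-parameter families and use the level $1-1/(t\ln^ct)$, or a fixed-horizon version of it, with $c\ge5$. The level recommended in practice has $c=0$.

**Our Contributions.**

- We prove (1) for every $\alpha$ with half a unit of added mass, and show that one half is optimal (Theorem 1). This sharpens (1) even for Beta distributions.
- We derive two-sided bounds for Gaussian quadratic forms and Dirichlet quantiles, and a closed-form confidence bound for a bounded mean (Propositions 2, 4 and 5).
- We show that Bayes-UCB with $c=0$ attains the Burnetas–Katehakis bound for bounded rewards (Theorem 2).

Section 3 evaluates the bounds on examples and Section 4 concludes. Complete proofs are in Appendix A.

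## 2 Bounds Description and Analysis

The approach has four steps.

1. Add half a pseudo-observation at the end of the range that matches the desired bound.
2. Write the posterior tail as the tail of a weighted sum of Gamma variables.
3. Express this tail and the Gaussian tail as integrals of two angles against the same weight, and compare the angles pointwise.
4. Bound $L_\alpha$ by rational functions and solve for the quantile.

**Definition 2 (Quantile).** For $0<q<1$, let $Q(\alpha,q)=\inf\{x:\mathbb P(M_\alpha\le x)\ge q\}$.

**Prior Distribution** The lower prior is the Dirichlet process with base measure $\frac12e_0$. The upper prior has base measure $\frac12e_1$.

**Posterior Distribution** If $\alpha$ records the observed values and their counts, the two posteriors for the mean are the laws of $M_{\alpha^-}$ and $M_{\alpha^+}$, where
$$\alpha^-=\alpha+\tfrac12e_0,\qquad\alpha^+=\alpha+\tfrac12e_1.$$
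Observations enter with their actual values, without rounding or resampling.

**Theorem 1 (Exact Gaussian Bounds for Dirichlet Means).** *For every $\alpha$ and every $\mu\in(0,1)$,*
$$\mathbb P(M_{\alpha^-}\ge\mu)\ \le\ \bar\Phi(R_\alpha(\mu))\ \le\ \mathbb P(M_{\alpha^+}\ge\mu).$$
*Neither inequality holds in general if $\frac12$ is replaced by a constant $c\in[0,\frac12)$. In fact,*
$$\inf_{\alpha,\mu}\frac{\mathbb P(M_{\alpha+ce_1}\ge\mu)}{\bar\Phi(R_\alpha(\mu))}=0,$$
*even when $\alpha$ is required to have any prescribed minimum mass at both endpoints.*

*Proof Sketch.* The right inequality is Proposition 1 below, with $y_j=(x_j-\mu)/(1-\mu)$. The left one follows by reflection. Optimality comes from the Gamma limit of the Beta distribution. See Appendix A.1. ∎

Adding mass at 1 increases the tail and adding mass at 0 decreases it, so Theorem 1 implies (1) for every $\alpha$. It also brackets a single distribution. If $\alpha$ has mass at least $\frac12$ at both endpoints, then
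$$\bar\Phi\big(R_{\alpha-e_1/2}(\mu)\big)\le\mathbb P(M_\alpha\ge\mu)\le\bar\Phi\big(R_{\alpha-e_0/2}(\mu)\big).\tag{2}$$

The main work is in the next statement, where the weights may have either sign.

**Proposition 1 (Lower Bound for Gamma Sums).** *Let $y_1,\dots,y_m\le1$, $\alpha_1,\dots,\alpha_m>0$ and $x\in\mathbb R$. Set*
$$J=\sup\Big\{sx+\sum_j\alpha_j\ln(1-y_js)\ :\ s<1,\ y_js<1\text{ for all }j\Big\}\in[0,\infty]$$
*and $w=\operatorname{sgn}(x-\sum_j\alpha_jy_j)\sqrt{2J}$. Then*
$$\mathbb P\Big(G_{1/2}+\sum_jy_jG_{\alpha_j}\ge x\Big)\ge\bar\Phi(w).$$

*Proof Sketch.* We move the inversion integral to the path of steepest descent. The term $G_{1/2}$ turns the usual kernel $dz/z$ into $dz/(z\sqrt{1-z})$. The imaginary part of this kernel is the differential of the angle $\arccos\frac{1-|1-z|}{|z|}$. A divided-difference identity shows that this angle is never smaller than its Gaussian counterpart. ∎

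Saddlepoint contours are classical [6], and are used in [2, 18] to expand the density. Our path is the one that Kwaśnicki [12] calls the spine. The angular integral for the Gaussian tail is Craig's formula [5]. The new step is the pointwise comparison of angles (Lemma 2), which leaves no remainder to estimate.

A squared standard Gaussian has the law of $2G_{1/2}$. For a quadratic form, half a pseudo-observation is therefore exactly one eigenvalue.

**Proposition 2 (Gaussian Quadratic Forms).** *Let $S=\sum_{j=1}^d\lambda_jZ_j^2$, with independent standard Gaussians $Z_j$ and $\lambda_1\ge\dots\ge\lambda_d>0$. For $x>0$ and $k\in\{1,2\}$, let*
$$J_k=\sup_{\theta<1/(2\lambda_1)}\Big\{\theta x+\tfrac12\sum_{j\ge k}\ln(1-2\lambda_j\theta)\Big\},\qquad w_k=\operatorname{sgn}\Big(x-\sum_{j\ge k}\lambda_j\Big)\sqrt{2J_k}.$$
*Then $\bar\Phi(w_2)\le\mathbb P(S\ge x)\le\bar\Phi(w_1)$.*

*Proof Sketch.* For the lower bound, the first term of $S$ plays the role of $G_{1/2}$. For the upper bound, we apply Proposition 1 to $-S/\varepsilon$ and let $\varepsilon\to0$. ∎

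The next two propositions are the Dirichlet counterparts of the KL and Beta quantile bounds in [19].

**Proposition 3 (Lower and Upper Bound on the Divergence).** *Let $\mu=\bar x+D<1$ with $D>0$. Then*
$$\frac{nD^2}{2\big(\sigma^2+\frac23(1-\bar x)D\big)}\le L_\alpha(\mu)\le\frac{nD^2}{2(\sigma^2-\bar xD)},$$
*where the upper bound requires $\bar xD<\sigma^2$.*

*Proof Sketch.* We choose one value of $\lambda$ for the lower bound, and one law with mean $\mu$ for the upper bound. ∎

**Proposition 4 (Lower and Upper Bound on the Dirichlet Quantile).** *For $0<\delta<\frac12$ and $z_\delta=\Phi^{-1}(1-\delta)$,*
$$Q(\alpha^+,1-\delta)\ge\bar x+\frac{z_\delta\sigma}{\sqrt n}-\frac{\bar xz_\delta^2}{2n},\qquad Q(\alpha^-,1-\delta)\le\bar x+\frac{z_\delta\sigma}{\sqrt n}+\frac{2(1-\bar x)z_\delta^2}{3n}.$$

*Proof Sketch.* We insert Proposition 3 into Theorem 1 and solve two quadratic inequalities. ∎

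**Proposition 5 (Empirical Bernstein Bound with the Gaussian Quantile).** *Let $X_1,\dots,X_n\in[0,1]$ be independent with common mean $\mu$. Let $\bar X$ be their average and $\hat\sigma^2=\frac1n\sum_i(X_i-\bar X)^2$. For $0<\delta<\frac12$, with probability at least $1-\delta$,*
$$\mu\le\bar X+\frac{z_\delta\hat\sigma}{\sqrt n}+\frac{1+z_\delta+\frac23z_\delta^2}{n}.$$

*Proof Sketch.* By Proposition 4, the right side is at least the Dirichlet quantile whose coverage is proved in [20]. ∎

For comparison, the two deviation terms of Maurer and Pontil [13] are $\hat\sigma\sqrt{2\ln(2/\delta)/(n-1)}$ and $7\ln(2/\delta)/(3(n-1))$. Since $\ln(2/\delta)\ge z_\delta^2/2+\ln4$, Proposition 5 improves both.

We now consider $K$ arms with unknown reward laws $\nu_a$ on $[0,1]$, means $\mu_a$ and best mean $\mu^*<1$. Let $N_a(T)$ be the number of plays of arm $a$ in $T$ rounds. Let $\mathcal K_{\inf}(\nu,\mu)$ be the infimum of $\mathrm{KL}(\nu\|\nu')$ over laws $\nu'$ on $[0,1]$ with mean at least $\mu$.

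> **Algorithm 1 (Bayes-UCB [11] with a Dirichlet prior)**
>
> **Input:** a finitely supported measure $\alpha^0$ on $[0,1]$ with $\alpha^0(\{1\})\ge\frac12$.
>
> **Initialization:** play each arm $a$ once, observe its reward $r$, and set $\alpha^{(a)}\gets\alpha^0+e_r$.
>
> **For** $t=K+1,K+2,\dots$
>
> 1. Play an arm $a$ that maximizes $Q(\alpha^{(a)},1-1/t)$.
> 2. Observe the reward $r$ and set $\alpha^{(a)}\gets\alpha^{(a)}+e_r$.

For Bernoulli rewards, this includes the uniform prior and the Jeffreys prior.

**Theorem 2 (Asymptotic Optimality of Bayes-UCB).** *For every arm with $\mu_a<\mu^*$, Algorithm 1 satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E N_a(T)}{\ln T}\le\frac1{\mathcal K_{\inf}(\nu_a,\mu^*)}.$$
*This matches the lower bound of [3].*

*Proof Sketch.* Theorem 1 has no factor depending on the sample size or the support, so it can be combined with a maximal inequality. This shows that the best arm is underestimated by a fixed margin only a bounded number of times in expectation. A Chernoff bound controls the remaining plays. See Appendix A.2. ∎

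## 3 Numerical Analysis

**Setup.** We evaluate the formulas in three cases where the true probability is known. The first uses (2) with $\mathbb P(\mathrm{Binom}(100,\frac12)\le40)=\mathbb P(\mathrm{Beta}(41,60)\ge\frac12)$. The second uses (2) with $\alpha=e_0+e_{1/2}+e_1$, for which $M_\alpha$ is triangular. The third uses Proposition 2. The values are rounded and play no role in the proofs.

| Event | Our lower bound | True value | Our upper bound | Earlier bound |
|---|---|---|---|---|
| $\mathrm{Binom}(100,\frac12)\le40$ | 0.0255 | 0.0284 | 0.0321 | $[0.0224,\,0.0355]$ by (1) |
| $M_\alpha\ge0.9$ | 0.0096 | 0.020 | 0.056 | $\le0.115$ by Chernoff |
| $\chi^2_{10}\ge23.209$ | 0.0086 | 0.0100 | 0.0143 | $\le0.091$ by Chernoff |

**Results and Discussion.** In the binomial example, the bracket is half as wide as that of (1). The second example shows that the bounds are informative with a total mass of only three. In the last two examples, both bounds are closer to the true value than the Chernoff bound.

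## 4 Conclusion

The exact Gaussian comparison for Beta tails extends to all Dirichlet means, and the prior mass it requires is exactly one half. One-sided priors can therefore be analysed on bounded observations directly. The threshold one half concerns the comparison with the Gaussian tail; the frequentist coverage behind Proposition 5 still uses a full pseudo-observation. Our argument treats one Dirichlet vector at a time. A natural next step is an exact comparison for functions of several independent Dirichlet vectors, such as the value of a policy.

## A Proofs

### A.1 Proof of Theorem 1

We first deduce the theorem from Proposition 1, and then prove that proposition.

**Proof of the two inequalities** With $y_j=(x_j-\mu)/(1-\mu)\le1$, we have
$$\mathbb P(M_{\alpha^+}\ge\mu)=\mathbb P\Big(G_{1/2}+\sum_jy_jG_{\alpha_j}\ge0\Big).$$
Apply Proposition 1 with $x=0$ and substitute $s=\lambda(1-\mu)$. The objective becomes that of Definition 1. It is concave in $\lambda$, with slope $n(\mu-\bar x)$ at 0.

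If $\mu\ge\bar x$, only $\lambda\ge0$ matters, so $J=L_\alpha(\mu)$ and $w=R_\alpha(\mu)$. If $\mu<\bar x$, then $J\ge L_\alpha(\mu)$ and the sign is negative, so $w\le R_\alpha(\mu)$. In both cases $\bar\Phi(w)\ge\bar\Phi(R_\alpha(\mu))$, which proves the right inequality.

The reflection $x_j\mapsto1-x_j$, $\mu\mapsto1-\mu$ changes the sign of $R$. It gives $\mathbb P(M_{\alpha^-}\le\mu)\ge1-\bar\Phi(R_\alpha(\mu))$. Since $M_{\alpha^-}$ has no atom at $\mu$, this is the left inequality.

**Proof of optimality** Fix any $a>0$ and $u>a$. Take $\alpha=ae_1+be_0$ and $\mu=u/b$, and let $b\to\infty$. Then $\mathbb P(M_{\alpha+ce_1}\ge\mu)\to\mathbb P(G_{a+c}\ge u)$, and
$$L_\alpha(\mu)=a\ln\frac{a}{(a+b)\mu}+b\ln\frac{b}{(a+b)(1-\mu)}\longrightarrow\ell(u):=u-a-a\ln\frac ua.$$
As $u\to\infty$,
$$\mathbb P(G_{a+c}\ge u)\sim\frac{u^{a+c-1}e^{-u}}{\Gamma(a+c)},\qquad\bar\Phi\big(\sqrt{2\ell(u)}\big)\sim\frac{(eu/a)^ae^{-u}}{\sqrt{4\pi u}}.$$
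The ratio is of order $u^{c-1/2}$, which tends to 0. By reflection, the left inequality also fails with $c$ in place of $\frac12$. ∎

**The regular case** Call the data of Proposition 1 *regular* if
$$x=0,\qquad\max_jy_j=1,\qquad\min_jy_j<0,\qquad\sum_j\alpha_jy_j\ne0.$$
For regular data, let $I=(1/\min_jy_j,\,1)$ and
$$F(z)=-\sum_j\alpha_j\ln(1-y_jz).$$
We use principal branches, so $F$ is analytic on $(\mathbb C\setminus\mathbb R)\cup I$. On $I$ it is strictly convex and tends to $+\infty$ at both ends. Also $F(0)=0$ and $F'(0)\ne0$. Its minimizer $s_*$ is therefore non-zero, has the sign of $w$, and satisfies $F(s_*)=-w^2/2$. The next two lemmas assume regular data.

**Lemma 1 (Path of Steepest Descent).** *There is a smooth curve $z(\eta)=\xi(\eta)+i\eta$, $\eta\ge0$, with $z(0)=s_*$, along which $F$ is real and decreases strictly to $-\infty$.*

*Proof.* For $z=\xi+i\eta$ with $\eta>0$,
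$$\frac{\partial}{\partial\xi}\operatorname{Im}F(z)=\operatorname{Im}F'(z)=\eta\sum_j\frac{\alpha_jy_j^2}{|1-y_jz|^2}>0.$$
As $\xi$ runs over $\mathbb R$, $\operatorname{Im}F$ increases from $-\pi\sum_{y_j<0}\alpha_j<0$ to $\pi\sum_{y_j>0}\alpha_j>0$. It thus has a unique zero $\xi(\eta)$, which is smooth by the implicit function theorem.

Near $(s_*,0)$, the function $\operatorname{Im}F(\xi+i\eta)/\eta$ extends smoothly, with value $F'(\xi)$ at $\eta=0$. Since $F'(s_*)=0$ and $F''(s_*)>0$, the same theorem extends the curve smoothly to $z(0)=s_*$.

For $\eta>0$, the number $h=\frac{d}{d\eta}F(z(\eta))$ is real, and
$$1=\operatorname{Im}z'(\eta)=h\operatorname{Im}\frac1{F'(z(\eta))}.$$
The last imaginary part is negative, so $h<0$. Finally, $F(z(\eta))=-\sum_j\alpha_j\ln|1-y_jz(\eta)|\to-\infty$, because $|z(\eta)|\ge\eta$. ∎

**Lemma 2 (Comparison of Angles).** *If $\operatorname{Im}z>0$ and $F(z)=-\rho$ for a real $\rho>0$, then*
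$$\frac{1-|1-z|}{|z|}\le\frac{w}{\sqrt{2\rho}}.$$

*Proof.* We have $-\ln(1-y_js)=y_js+\int_0^{y_j}\frac{ys^2}{1-ys}\,dy$. Hence
$$F(s)=F'(0)s+\int\frac{s^2}{1-ys}\,\nu(dy),$$
where $\nu$ is the positive measure with density $|y|\sum_j\alpha_j\mathbf 1\{y\text{ lies between }0\text{ and }y_j\}$. It is supported on $[\min_jy_j,1]$.

The second divided difference of $s\mapsto s^2/(1-ys)$ at the points $t,z,\bar z$ is $1/\big((1-yt)|1-yz|^2\big)$. Since $F(z)=F(\bar z)=-\rho$, Newton's interpolation formula gives, for $t\in I$,
$$F(t)+\rho=|t-z|^2\int\frac{\nu(dy)}{(1-yt)|1-yz|^2}.$$
Taking $t=0$ shows that $P(dy)=\frac{|z|^2\nu(dy)}{\rho|1-yz|^2}$ is a probability measure. Therefore
$$1+\frac{F(t)}\rho=\frac{|t-z|^2}{|z|^2}\int\frac{P(dy)}{1-yt}.\tag{3}$$
On the support of $P$ we have $y\le1$ and $1-yt>0$. The integral in (3) is thus at most $1/(1-t)$ when $t>0$, and at least $1/(1-t)$ when $t<0$.

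Write $r=|1-z|$ and $c=(1-r)/|z|$. Expanding the squares gives
$$\frac{|t-z|^2}{|z|^2(1-t)}=1-c^2+\frac{(1-t-r)^2}{|z|^2(1-t)}.\tag{4}$$
We must show $c\le w/\sqrt{2\rho}$. There are three cases.

- *$c>0$.* Then $t=1-r$ lies in $(0,1)$, and (3) and (4) give $F(t)\le-\rho c^2<0$. By convexity $s_*>0$, so $w>0$. Also $-w^2/2\le F(t)\le-\rho c^2$, so $w\ge c\sqrt{2\rho}$.
- *$c\le0$ and $w>0$.* The claim is immediate.
- *$c\le0$ and $w<0$.* At $t=s_*<0$, (3) and (4) give $-w^2/2=F(s_*)\ge-\rho c^2$. Hence $|w|\le|c|\sqrt{2\rho}$, which is the claim. ∎

**Proof of Proposition 1 for regular data** Let $Y=G_{1/2}+\sum_jy_jG_{\alpha_j}$. It has no atoms, and $\mathbb Ee^{zY}=e^{F(z)}/\sqrt{1-z}$ for $\operatorname{Re}z\in I$. Fact 1 gives
$$\mathbb P(Y\ge0)=\mathbf 1\{w<0\}+\frac1\pi\operatorname{Im}\int_{s_*}^{s_*+i\infty}\frac{e^{F(z)}\,dz}{z\sqrt{1-z}}.$$
The integrand is analytic in the upper half-plane and near $s_*$. It is $O(|z|^{-3/2})$ uniformly as $|z|\to\infty$, so its integral over any horizontal segment at height $\eta$ is $O(\eta^{-1/2})$. By Cauchy's theorem, we may replace the vertical ray by the curve of Lemma 1. Along this curve, $\rho(\eta)=-F(z(\eta))$ increases from $w^2/2$ to $\infty$.

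For $\operatorname{Im}z>0$, put $\zeta=\sqrt{1-z}$, so that $\operatorname{Im}\zeta<0$. Define
$$\omega=\frac{1-\zeta}{1+\zeta}=\frac{1-|1-z|-2i\operatorname{Im}\zeta}{|1+\zeta|^2}.$$
The last numerator has positive imaginary part and modulus $|1-\zeta^2|=|z|$. Thus $\beta=\arg\omega$ lies in $(0,\pi)$ and
$$\cos\beta=\frac{1-|1-z|}{|z|}.$$
Differentiating gives $\frac{d}{dz}\ln\omega=\frac1{z\sqrt{1-z}}$. Since $F$ is real on the curve,
$$\mathbb P(Y\ge0)=\mathbf 1\{w<0\}+\frac1\pi\int_0^\infty e^{-\rho(\eta)}\,d\beta(\eta).\tag{5}$$

Next apply Fact 1 to $Z-w$, with $Z$ standard Gaussian, on the ray $w+iv$, $v\ge0$. The moment generating function there equals $e^{-(w^2+v^2)/2}$. Parametrize the ray by $(w^2+v^2)/2=\rho(\eta)$ and set $\gamma=\arg(w+iv)\in[0,\pi]$. Then $\cos\gamma=w/\sqrt{2\rho}$ and
$$\bar\Phi(w)=\mathbf 1\{w<0\}+\frac1\pi\int_0^\infty e^{-\rho(\eta)}\,d\gamma(\eta).\tag{6}$$

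As $\eta\to0$, both angles tend to 0 if $w>0$, and both tend to $\pi$ if $w<0$. As $\eta\to\infty$, they stay bounded while $e^{-\rho}\to0$. Subtracting (6) from (5) and integrating by parts therefore produces no boundary terms:
$$\mathbb P(Y\ge0)-\bar\Phi(w)=\frac1\pi\int_0^\infty(\beta-\gamma)\,e^{-\rho}\rho'\,d\eta.$$
Lemma 2 says $\cos\beta\le\cos\gamma$, that is, $\beta\ge\gamma$. The integral is non-negative.

**Proof of Proposition 1 for general data** Let $g(s)$ be the objective defining $J$. For large $N$, use the threshold 0 and append to the sum the three terms
$$-\frac xNG_N-\frac1NG_1+G_{\varepsilon_N}.$$
Choose $\varepsilon_N\in\{1/N,2/N\}$ so that $\sum_j\alpha_jy_j-x-1/N+\varepsilon_N\ne0$. The new data are regular, with objective
$$g_N(s)=\sum_j\alpha_j\ln(1-y_js)+N\ln\Big(1+\frac{xs}N\Big)+\ln\Big(1+\frac sN\Big)+\varepsilon_N\ln(1-s).$$
The domain of $g_N$ is contained in that of $g$ and in $(-N,1)$. On it,
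$$g_N\le g+\frac1N+\varepsilon_N\ln(1+N).$$
Also $g_N\to g$ pointwise on the domain of $g$. Hence the suprema $J_N$ converge to $J$ in $[0,\infty]$.

If $x\ne\sum_j\alpha_jy_j$, the sign of the corresponding $w_N$ is eventually that of $w$. Otherwise $J=0$. In both cases $w_N\to w$. The appended terms converge in probability to $-x$, and $Y$ has no atoms. Letting $N\to\infty$ in the regular case proves the proposition. ∎

### A.2 Proof of Theorem 2

We use the standard decomposition for index policies [4, 11]. That a fixed margin can replace extra logarithmic exploration is known for KL-based indices [8].

Fix $m\in(\mu_a,\mu^*)$ and put $\varepsilon=\mu^*-m$. The constants $C$ below may change from line to line and do not depend on $T$, $n$ or $u$. Let $p_{b,n}$ be the posterior probability that the mean of arm $b$ is at least $m$, given its first $n$ rewards. The posterior has no atom at $m$. So the index of arm $b$ at round $t$ is at most $m$ exactly when $p_{b,n}\le1/t$.

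Let $*$ denote an optimal arm. When $a$ is played at a round $t>K$, either the index of $*$ is at most $m$ or the index of $a$ exceeds $m$. The first event requires $t\le\sup_n1/p_{*,n}$. Hence
$$N_a(T)\le1+\sup_{n\ge1}\frac1{p_{*,n}}+\sum_{n\ge1}\mathbf 1\{p_{a,n}>1/T\}.\tag{7}$$

**The optimal arm** Let $X_i$ be its rewards, and define
$$g_n(\lambda)=\sum_{i\le n}\ln\big(1-\lambda(X_i-m)\big),\qquad H=\sup_{n\ge1}\ \max_{0\le\lambda\le1/(1-m)}g_n(\lambda).$$
Apply Theorem 1 to $\alpha=\alpha^0-\frac12e_1+\sum_{i\le n}e_{X_i}$. For $0\le\lambda\le1/(1-m)$, each unit of prior mass contributes at most $\ln\frac1{1-m}$ to the objective. Thus, for all $n$,
$$p_{*,n}\ge\bar\Phi\big(\sqrt{2(H+C)}\big).\tag{8}$$

We now bound the tail of $H$. Fix $u>0$ and suppose that $g_n(\lambda)>u$ for some $n$ and $\lambda$.

If $\lambda\le4\varepsilon$, then $4\varepsilon\sum_{i\le n}(m-X_i)>u$. Hoeffding's lemma gives $\mathbb Ee^{8\varepsilon(m-X_i)}\le1$. By Ville's maximal inequality, this case has probability at most $e^{-2u}$.

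For larger $\lambda$, put $\kappa=\varepsilon(1-m)\in(0,1)$ and $W=1-\lambda(X_i-m)\ge0$. Multiplying $W^\kappa\le1+\kappa(W-1)$ by $W$ and taking expectations gives
$$\mathbb EW^{1+\kappa}\le1-(1+\kappa)\lambda\varepsilon+\kappa\lambda^2\le1.$$
So $e^{(1+\kappa)g_n(\lambda)}$ is a non-negative supermartingale for each fixed $\lambda\in[0,\frac1{1-m}]$.

Let $\tau=(1+\kappa/2)/(1+\kappa)<1$. A finite geometric grid contains, for each $\lambda\in[4\varepsilon,\frac1{1-m}]$, a point $\lambda'\in[\tau\lambda,\lambda]$. By concavity and $g_n(0)=0$, we have $g_n(\lambda')>\tau u$. Applying Ville's inequality at each grid point and adding the first case yields
$$\mathbb P(H>u)\le Ce^{-(1+\kappa/2)u}.$$
Since $1/\bar\Phi(\sqrt{2u})\le Ce^{(1+\kappa/4)u}$ for $u\ge0$, (8) gives $\mathbb E\sup_n1/p_{*,n}<\infty$.

**The suboptimal arm** Now let $X_i$ be the rewards of $a$, and define $g_n$ in the same way. Fix $\lambda\in(0,\frac1{1-m})$ such that $\Delta=\mathbb E\ln(1-\lambda(X_1-m))>0$. Chernoff's bound for the posterior sum $\sum_j(x_j-m)G_{\alpha_j}$ gives
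$$p_{a,n}\le Ce^{-g_n(\lambda)}.$$
Fix $\eta\in(0,1)$. For $n\ge\ln(CT)/((1-\eta)\Delta)$, the event $p_{a,n}>1/T$ implies $g_n(\lambda)<(1-\eta)n\Delta$. The summands of $g_n(\lambda)$ are bounded, so these probabilities are summable in $n$ by Hoeffding's inequality. Using (7) and letting $\eta\to0$, we obtain
$$\limsup_{T\to\infty}\frac{\mathbb EN_a(T)}{\ln T}\le\frac1\Delta.$$
Any $\lambda\in(0,\frac1{1-\mu^*})$ with $\mathbb E\ln(1-\lambda(X_1-\mu^*))>0$ is admissible for all $m$ close to $\mu^*$. Let $m\uparrow\mu^*$, optimize over $\lambda$, and apply Fact 2. ∎

### A.3 Useful Results

**Proof of Proposition 2** In law, $S/(2\lambda_1)=G_{1/2}+\sum_{j\ge2}(\lambda_j/\lambda_1)G_{1/2}$. Proposition 1, with threshold $x/(2\lambda_1)$ and $s=2\lambda_1\theta$, gives the lower bound.

For the upper bound, take weights $y_j=-2\lambda_j/\varepsilon$ for $1\le j\le d$, shapes $\frac12$ and threshold $-x/\varepsilon$. With $\theta=-s/\varepsilon$, Proposition 1 gives
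$$\mathbb P(S\le x+\varepsilon G_{1/2})\ge\Phi(w_1^\varepsilon),$$
where $w_1^\varepsilon$ is defined like $w_1$ with the added restriction $\theta>-1/\varepsilon$. As $\varepsilon\to0$ we have $w_1^\varepsilon\to w_1$, and $S$ has no atoms. ∎

**Proof of Proposition 3** Let $p_j=\alpha_j/n$ and $B=1-\bar x$. For $u<1$, the function
$$\psi(u)=\frac{-\ln(1-u)-u}{u^2}=\int_0^1\frac{t\,dt}{1-ut}$$
is increasing. Jensen's inequality gives $\psi(u)\ge\frac1{2(1-2u/3)}$. For $0\le u<1$ we also have $\psi(u)\le\frac1{2(1-u)}$.

*Lower bound.* For $0\le\theta<1/B$, the value $\lambda=\theta/(1-\theta D)$ is admissible, and
$$1-\lambda(x_j-\mu)=\frac{1-\theta(x_j-\bar x)}{1-\theta D}.$$
Taking logarithms and averaging gives
$$L_\alpha(\mu)/n\ge\theta D-\theta^2\sigma^2\psi(\theta B).$$
If $\sigma=0$, letting $\theta\to1/B$ gives $D/B$, which exceeds the claimed $3D/(4B)$. Otherwise set $k=BD/\sigma^2$ and $\theta B=k/(1+k)$. The right side becomes
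$$\frac{\sigma^2}{B^2}\big(k-\ln(1+k)\big)=\frac{D^2}{\sigma^2}\psi(-k)\ge\frac{D^2}{2(\sigma^2+2BD/3)}.$$

*Upper bound.* Let $\theta=D/\sigma^2$, so that $\theta\bar x<1$. The numbers $q_j=p_j(1+\theta(x_j-\bar x))$ are positive and define a law with mean $\mu$. For every admissible $\lambda$, Jensen's inequality gives
$$\sum_jp_j\ln\Big(\frac{q_j}{p_j}\big(1-\lambda(x_j-\mu)\big)\Big)\le0.$$
Therefore
$$\frac{L_\alpha(\mu)}n\le-\sum_jp_j\ln\big(1+\theta(x_j-\bar x)\big)\le\theta^2\sigma^2\psi(\theta\bar x)\le\frac{D^2}{2(\sigma^2-\bar xD)}.\qquad∎$$

**Proof of Proposition 4** Write $z=z_\delta>0$.

*Lower bound.* Let $b=\bar x+z\sigma/\sqrt n-\bar xz^2/(2n)$. If $\bar x=0$, then $b=0$ and the claim is trivial. Otherwise $b\le\bar x+\sigma^2/(2\bar x)\le1$, because $\sigma^2\le\bar x(1-\bar x)$.

Take any $\mu$ with $0<\mu<b$. If $\mu\le\bar x$, then $R_\alpha(\mu)\le0<z$. If $D=\mu-\bar x>0$, squaring $D+\bar xz^2/(2n)<z\sigma/\sqrt n$ gives $nD^2<z^2(\sigma^2-\bar xD)$. Proposition 3 then gives $R_\alpha(\mu)<z$ again.

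By Theorem 1, $\mathbb P(M_{\alpha^+}\ge\mu)>\delta$, so $Q(\alpha^+,1-\delta)\ge\mu$. Since the quantile is also non-negative, it is at least $b$.

*Upper bound.* Let $D=z\sigma/\sqrt n+2(1-\bar x)z^2/(3n)$ and $\mu=\bar x+D$. We may assume $\mu<1$, in which case $D>0$. Then
$$nD^2\ge z^2\big(\sigma^2+\tfrac23(1-\bar x)D\big),$$
so Proposition 3 gives $R_\alpha(\mu)\ge z$. By Theorem 1, $\mathbb P(M_{\alpha^-}\ge\mu)\le\delta$, and hence $Q(\alpha^-,1-\delta)\le\mu$. ∎

**Proof of Proposition 5** The case $\mu=1$ is trivial, so assume $\mu<1$. Let $\alpha'=e_1+\sum_ie_{X_i}$. Fact 3, applied to the variables $(1-X_i)/(1-\mu)$, shows that the event
$$\mathbb P(M_{\alpha'}\ge\mu\mid X_1,\dots,X_n)\le\delta$$
has probability at most $\delta$. Hence $\mu\le Q(\alpha',1-\delta)$ with probability at least $1-\delta$. It remains to bound this quantile.

Let $m=\min_iX_i$. If $m=1$, the bound is trivial. Otherwise put $\alpha=\alpha'-\frac12e_m$. This measure has mass $\tilde n=n+\frac12$; let $\tilde x$ and $\tilde\sigma^2$ be the mean and variance of $\alpha/\tilde n$. After rescaling $[m,1]$ to $[0,1]$, Proposition 4 gives
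$$Q(\alpha',1-\delta)\le\tilde x+\frac{z_\delta\tilde\sigma}{\sqrt{\tilde n}}+\frac{2z_\delta^2}{3\tilde n}.$$
Moreover,
$$\tilde n(\tilde x-\bar X)=1-\bar X+\tfrac12(\bar X-m)\le1,\qquad\tilde n\tilde\sigma^2\le\int(x-\bar X)^2\,\alpha(dx)\le n\hat\sigma^2+1.$$
Thus $\tilde x\le\bar X+1/n$ and $\tilde\sigma/\sqrt{\tilde n}\le\hat\sigma/\sqrt n+1/n$. Substituting these proves the claim. ∎

## B Previously known results

**Fact 1 (Laplace inversion; see [6]).** Let $Y$ have no atom at 0, and let $c\ne0$ be a real number with $\mathbb Ee^{cY}<\infty$. If the integral below converges absolutely, then
$$\mathbb P(Y\ge0)=\mathbf 1\{c<0\}+\frac1\pi\operatorname{Im}\int_c^{c+i\infty}\mathbb E[e^{zY}]\,\frac{dz}z.$$

**Fact 2 (Honda and Takemura [9]).** For a law $\nu$ on $[0,1]$ and $0<\mu<1$,
$$\mathcal K_{\inf}(\nu,\mu)=\sup_{0\le\lambda<1/(1-\mu)}\int\ln\big(1-\lambda(x-\mu)\big)\,\nu(dx).$$

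**Fact 3 (Vlassis and Thomas [20]).** Let $Y_1,\dots,Y_n$ be independent and non-negative, with $\mathbb EY_i\le1$. Let $(D_0,\dots,D_n)$ be uniform on the simplex, and set $k(y)=\mathbb P\big(\sum_{i=1}^ny_iD_i\le1\big)$. Then $\mathbb P\big(k(Y_1,\dots,Y_n)\le\delta\big)\le\delta$ for every $\delta\in[0,1]$.

Fact 3 is used only in Proposition 5.
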